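# A $Q^{\tilde O(1/\varepsilon)}\,\mathrm{poly}(n)$-Time Approximation Scheme for the Capacitated Vehicle Routing Problem on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies vehicle routing with splittable demands on a tree with $n$ vertices and one depot. For integer demands and integer capacity $Q$, we give a deterministic $(1+\varepsilon)$-approximation algorithm with running time $(Q/\varepsilon)^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}n^{O(1)}$. The approximation scheme of Mathieu and Zhou is also polynomial in $n$ and $Q$, but its exponent is exponential in $1/\varepsilon$. For real demands, we obtain the same cost guarantee with $1/\delta$ in place of $Q$ in the running time, provided that vehicles may be overloaded by a factor $1+\delta$. Under the Satisfiability Hypothesis of Stearns and Hunt, our exponent is nearly best possible. Even for unit demands it cannot be lowered to $O(\varepsilon^{-1+\eta})$ for any $\eta>0$, and no scheme runs in time $2^{O(\varepsilon^{-2+\eta})}n^{O(1)}$.

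## 1 Introduction

We consider the following problem, known as TREE-CVRP. The input is a tree $T=(V,E)$ on $n$ vertices, with a *depot* $r$, edge lengths $w(e)\ge0$, demands $D(v)\ge0$ and a vehicle capacity $Q$. A vertex of positive demand is a *customer*. A tour leaves the depot, serves at most $Q$ units of demand and comes back. Several tours may share the demand of one customer. The goal is to serve all demand by tours of least total length.

Hamaguchi and Katoh [11] gave a 1.5-approximation for this NP-hard problem. Asano, Katoh and Kawashima [3] lowered the ratio to $(\sqrt{41}-1)/4\simeq1.35078$. They also showed that the lower bound used in both papers cannot certify a ratio below $4/3$, and Becker [4] later attained $4/3$.

Subsequent work turned to approximation schemes. Becker and Paul [5] achieve the optimal cost in polynomial time when the capacity may be exceeded by a fixed factor $1+\delta$. Without overloading, the scheme of Cohen-Addad, Filtser, Klein and Le [7] takes time $(Q\varepsilon^{-1}\log n)^{O(Q/\varepsilon)}n^{O(1)}$ on trees. That of Jayaprakash and Salavatipour [13] takes time $n^{O(\varepsilon^{-3}\log^4n)}$ for unit demands. The closest earlier result is due to Mathieu and Zhou [14], whose scheme for integer demands is polynomial in $n$ and $Q$. It keeps track of more than $(1/\varepsilon)^{1/\varepsilon}$ subtours at a time, so the degree of the polynomial is exponential in $1/\varepsilon$.

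In this paper we reduce the exponent of $Q$ to $O(\varepsilon^{-1}\log^4(1/\varepsilon))$ and that of $n$ to an absolute constant (Theorem 1). As in [14], the running time for fixed $\varepsilon$ is polynomial in $Q$, not in $\log Q$. For real demands we need an overload $1+\delta$, and the running time is then polynomial in $1/\delta$. We also show that, under the Satisfiability Hypothesis, the exponent cannot be improved by any positive power of $\varepsilon$ (Theorem 2).

The main idea is to let a partial tour move *away* from the depot free of charge. A tour can then be assembled in a balanced order. The heavily travelled part of the tree requires, in effect, only $O(\log^2(1/\varepsilon))$ groupings of each unit of demand, whatever its shape.

Several other ingredients are borrowed. Linear grouping comes from bin packing [10] and was applied to partial tours in [13, 14]. Height reduction and geometric rounding of loads appear in [13], and the reassignment of small subtours in [5, 14]. The rounding of the *number* of partial tours is taken from [7]. Our pairing rule follows parallel tree contraction [1].

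## 2 Preliminaries

We root $T$ at $r$. Let $T_v$ be the subtree rooted at $v$, let $d(v)$ be the distance from $r$ to $v$ (its *depth*), and let $x\wedge y$ be the lowest common ancestor of $x$ and $y$. The *height* of $T$ is the largest number of edges on a path from $r$.

We identify a tour $\tau$ with the subtree spanning $r$ and its customers, and take its cost to be the weight $w(\tau)$ of this subtree. This halves all costs and changes no ratio. The optimal cost is denoted by $OPT$.

Once the subtrees are fixed, distributing the demand is a flow problem. Hence an instance with integer demands and capacity has an optimal solution in which all amounts served are integers.

Running times count arithmetic operations, including rounding to an integer. Identical tours are output once, with their multiplicity. Logarithms are binary.

An integer is *$b$-short* if it equals $\pm u2^i$ for integers $0\le u<2^b$ and $i\ge0$. For an integer $x\ge0$, let $\lfloor x\rfloor_b$ and $\lceil x\rceil_b$ be the nearest $b$-short integers below and above $x$. Thus $\lfloor x\rfloor_b$ retains the $b$ leading binary digits of $x$.

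**Fact 1:** Both $\lfloor x\rfloor_b$ and $\lceil x\rceil_b$ are within $2^{1-b}x$ of $x$. For $X\ge1$, at most $2^b(1+\log X)$ integers in $[0,X]$ are $b$-short.

The following exchange argument is standard (see [9]).

**Lemma 1** *Positive weights on the edges of a bipartite graph can be replaced by nonnegative weights, with the same total at every node, whose positive edges form a forest.*

*Proof.* While the positive edges contain a cycle, alternately raise and lower its weights by the same amount until one of them vanishes. □

## 3 Reforming Operations

In this section the demands and $Q$ are integers, and $\varepsilon=2^{-L}$ for an integer $L\ge2$. Put $N=n^2Q+n$. We apply five operations in order. Apart from details, they are those of [2, 13].

The first operation $R_1$ sends full vehicles to a customer $v$ as long as $D(v)\ge nQ$. To see that nothing is lost, apply Lemma 1 to the tours and customers of an optimal solution. In the resulting forest at most $n-1$ tours have two or more customers. Thus at least $Q$ units at $v$ are carried by tours serving $v$ alone, and we can refill these so that one of them is full.

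The second operation $R_2$ replaces the demand at each vertex $v$ by $D(v)$ leaves of demand one, joined to $v$ by edges of length zero. Subtrees without demand are deleted. At most $N$ vertices remain.

The third operation $R_3$ makes the lengths integral. Let $W\le OPT$ be the largest depth; the case $W=0$ is trivial. Round each length up to a multiple of $\varepsilon W/N^2$, and take this quantity as the unit of length. An optimal solution has at most $N$ tours with at most $N$ edges each, so its cost grows by at most $\varepsilon\,OPT$. All depths are now integers of size $O(N^2/\varepsilon)$.

The fourth operation $R_4$ partitions the edges into downward paths. The path entering an internal vertex continues to a child with the largest subtree, and every other edge starts a new path. A path from $r$ uses edges of at most $1+\log N$ of these paths.

Change the lengths on each path so that a vertex at distance $x$ from its top is now at distance $\lceil x\rceil_{L+1}$. A tour uses an initial segment of each path, so its cost grows by a factor at most $1+\varepsilon$. By Fact 1, each path now has $O(\varepsilon^{-1}\log(N/\varepsilon))$ edges of positive length.

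The fifth operation $R_5$ contracts all edges of length zero, and attaches each unit customer again as a leaf by an edge of length zero. It then expands every vertex with more than two children into a balanced binary tree of edges of length zero. No cost changes.

**Lemma 2** *At the expense of a factor $(1+\varepsilon)^2$ in cost and $(N/\varepsilon)^{O(1)}$ time, we may assume the following. The tree has $O(N)$ vertices, integer lengths, at most two children per vertex, and height $H=O(\varepsilon^{-1}\log^3(N/\varepsilon))$. The customers are exactly the leaves, there are at most $N$ of them, and each has demand one.*

## 4 Approximation Algorithm

Consider a reformed instance and a parameter $0<\delta\le1$. For a sufficiently large absolute integer constant $C$, put
$$G=\frac{CL^4}{\varepsilon},\qquad b=\left\lceil\log\frac{G^3H}{\varepsilon^2\delta}\right\rceil. \tag{1}$$
Let $Q^*$ be the largest $b$-short integer not exceeding $(1+\delta)Q$. Fact 1 gives $Q\le Q^*\le2Q$. Let $\Lambda$ be the set of $b$-short integers in $[1,Q^*]$.

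The algorithm works with *parcels*, which represent partial tours. A parcel has a position in $V$ and a *size* in $\Lambda$. Each leaf supplies one initial parcel of size 1. There are four operations.

- **Move:** replace a parcel by one of the same size at an adjacent vertex. Moving up an edge $e$ costs $w(e)$. Moving down is free.
- **Pack:** replace one or two parcels at $v$ by a parcel at $v$ whose size is at least their total size. This is free.
- **Create:** produce a parcel of any size at any vertex. This is free.
- **Ship:** remove a parcel at $v$, at cost $d(v)$.

Downward moves can be free because a vehicle that reaches the lower vertex passes the upper one anyway.

A *plan* is a multiset of operations such that, for each position and size, as many parcels are consumed as are produced. Initial parcels count as produced, and no order on the operations is required. Let $t(v)$ be the number of parcels produced at $v$. A plan is *narrow* if

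(i) at most $G$ different sizes occur at each vertex, and

(ii) $t(v)\le G+CN$ for all $v$, and $\sum_v d(v)\max\{t(v)-G,0\}\le CH\cdot OPT/\varepsilon$.

The algorithm reforms the instance, computes a plan by dynamic programming, and converts the plan into tours.

**Theorem 1** *Let $0<\varepsilon\le1/2$ and $\Gamma=\varepsilon^{-1}\log^4(1/\varepsilon)$.*

*(a) For integer demands and integer capacity $Q$, a feasible solution of TREE-CVRP of cost at most $(1+\varepsilon)OPT$ can be found deterministically in time $(Q/\varepsilon)^{O(\Gamma)}n^{O(1)}$.*

*(b) For real demands, capacity one and $0<\delta\le1$, tours that serve all demand, carry at most $1+\delta$ each, and cost at most $(1+\varepsilon)OPT$ can be found deterministically in time $(\varepsilon\delta)^{-O(\Gamma)}n^{O(1)}$.*

*Proof.* It suffices to obtain the ratio $1+O(\varepsilon)$ for $\varepsilon=2^{-L}$. Take an integer instance and reform it. Lemma 6 below provides a narrow plan of cost $(1+O(\varepsilon))OPT$. Lemmas 3 and 4 then yield tours of cost $(1+O(\varepsilon))OPT$ whose loads are integers not exceeding $(1+\delta)Q$. The time is $(\varepsilon\delta)^{-O(\Gamma)}(nQ)^{O(1)}$. Choosing $\delta=1/(2Q)$ proves (a).

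For (b), put $Q_0=\lceil n/\delta\rceil$, and use the integer demands $\lceil Q_0D(v)\rceil$ with capacity $Q=Q_0+n$. The optimum does not increase, since we may multiply every amount in an optimal solution by $Q_0$ and round it up. After scaling back, the tours we find carry at most $(1+\delta)^2\le1+3\delta$. Replacing $\delta$ by $\delta/3$ proves (b). □

**Lemma 3** *A plan can be converted, in time polynomial in $N$ and its number of operations, into tours of no greater cost that serve all customers, at most $Q^*$ per tour.*

*Proof.* For each position and size, match the parcels produced with those consumed. Every operation has at most one output, so we can follow an initial parcel from one operation to the next. If it never reached a shipment, it would enter a cycle, necessarily at a pack with two inputs. Sizes never decrease along the cycle and strictly increase at this pack, which is impossible.

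Thus each customer leads to one shipment, and the operations leading to a shipment form a tree. By induction over this tree, the number of customers leading to a parcel is at most its size.

A second induction shows that, for a parcel at $v$, the paths from $r$ to these customers are covered by the path from $r$ to $v$ together with the edges paid for by earlier upward moves. Indeed, an upward move pays for the one edge that leaves the path, a downward move extends the path, and a pack takes a union. The shipment finally pays for the path itself. We therefore use one tour for each shipment. □

**Lemma 4** *If a narrow plan of cost $c$ exists, a plan of cost at most $c+O(\varepsilon)OPT$ can be computed and listed in time $(\varepsilon\delta)^{-O(G)}N^{O(1)}$.*

*Proof.* We use integer vectors indexed by $\Lambda$, and write $|y|^+$ for the sum of the positive entries of $y$. A *state* is a vector with at most $G$ nonzero entries, all $b$-short and of absolute value at most $X=G+CN$. The state $z_v$ assigned to $v$ gives, for each size, the net number of parcels moved from $v$ to its parent. Negative entries represent downward moves.

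To *adjust* a vector $y$ to $z$ at $v$ means to ship the surplus and create the deficit. This costs $d(v)|y-z|^+$. A *pack type* $\pi$ is the vector by which one pack changes the numbers of parcels.

Working upward, define $f(v,z)$ as the least cost of reaching the state $z$ by the following process.

1. If $v$ is a leaf, start with its initial parcel. Otherwise choose a state $z_u$ for each child $u$, pay $f(u,z_u)+w(v,u)|z_u|^+$, and start with $\sum_u z_u$. Adjust the starting vector to a state.
2. Repeat any number of times: add $\mu\pi$, where $\pi$ is a pack type and $\mu\in[0,X]$ is $b$-short, and adjust the result to a state.

This is a shortest path problem on the set of states. The choices attaining $f(r,0)$ form a plan of that cost.

By Fact 1 and (1), there are $(\log N/(\varepsilon\delta))^{O(G)}$ states and transitions. Moreover, $(\log N)^{O(G)}\le G^{O(G)}N$, as one sees by treating $\log N\le G^2$ and $\log N>G^2$ separately. Since $G=\varepsilon^{-O(1)}$, the stated bound holds for the running time. It also holds for the length of the plan, because we may use simple shortest paths and each transition consists of $O(GX)$ operations.

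Now take a narrow plan of cost $c$, and let $z_v$ be its net flows, with $z_r=0$. At $v$, begin with the vector in item 1. Apply the at most $2G^3$ pack types that the plan uses there, one after another and with their multiplicities. Then adjust to $z_v$. Only this last adjustment costs anything, and it costs no more than the plan's shipments at $v$.

All vectors involved are supported on the sizes occurring at $v$. Each entry is a difference between some of the productions and some of the consumptions of one size at $v$. Hence the $\ell_1$-norms of these vectors, as well as the multiplicities, are at most $t(v)$.

Round all entries and multiplicities toward zero to $b$-short integers. This gives valid choices for the dynamic program, and the edge costs do not increase. Each of the $O(G^3)$ adjustments at $v$ becomes more expensive by $O(2^{-b}t(v)d(v))$.

If $t(v)\le2^b$, nothing changes at $v$. Otherwise $t(v)>2G$, and so $t(v)\le2(t(v)-G)$. By (ii) and (1), the total increase is
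$$O(G^32^{-b})\cdot CH\cdot OPT/\varepsilon=O(\varepsilon)OPT.\qquad\square$$

It remains to construct a narrow plan. We first describe the routes that its parcels will take.

Put $a=2L+1$. For $1\le j\le a$, a *$j$-cell* is a maximal connected set of vertices on which $\lfloor d(v)\rfloor_j$ is constant. Its top vertex is its *hub*. For a cell $A$, let $A^+$ consist of $A$ and the parent of its hub, if there is one. A *leg* of $A$ is a walk that goes directly from a vertex of $A^+$ to the hub, and then directly to a vertex of $A^+$. Either half may be empty. Since vertices have at most two children, each vertex belongs to $A^+$ for at most $3a$ cells $A$.

**Lemma 5** *Let $x,y\in V$ and $M=\max\{d(x),d(y)\}$. There is a nonempty sequence of legs that climbs from $x$ to a common ancestor and then descends to $y$, such that*

*(1) its upward moves cost at most $d(x)-d(x\wedge y)+\varepsilon^2M$,*

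*(2) the depths of the hubs of its legs sum to $O(LM)$, and*

*(3) every vertex lies on at most five of its legs.*

*Proof.* Let $z=x\wedge y$, and start at $u=x$. While $u$ is outside the $a$-cell of $z$, take the least $j$ for which $u$ and $z$ are in different $j$-cells. Use the leg from $u$ through the hub of its $j$-cell to the parent of that hub, and let this parent be the new $u$. The new $u$ is still in $T_z$.

The legs with $j=1$ have hubs whose depths lie in distinct intervals $[2^i,2^{i+1})$. These depths sum to at most $4M$.

Suppose that $j\ge2$. Then $u$ and $z$ have the same value of $\lfloor d\rfloor_{j-1}$, and only two values of $\lfloor d\rfloor_j$ are compatible with it. The leg therefore ends in the $j$-cell of $z$. Consequently each $j\ge2$ is used at most once.

Construct the same sequence from $y$ and reverse it. Join the two sequences by one leg of the $a$-cell of $z$. Its hub has depth at least $\lfloor d(z)\rfloor_a\ge(1-\varepsilon^2)d(z)$, which gives (1). The hub depths sum to at most $(2a+7)M$, which gives (2). Each of the two sequences consists of consecutive nonempty pieces of a path, which gives (3). □

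**Lemma 6** *There is a narrow plan of cost $(1+O(\varepsilon))OPT$.*

*Proof.* Fix an optimal solution in which each customer belongs to one tour. Put $K=L/\varepsilon$. The *trunk* $S$ consists of $r$ and the edges used by more than $K$ tours. It is a subtree containing no customer, and
$$w(S)\le OPT/K. \tag{2}$$

We build the plan in five steps. In Steps 1–3, the *load* of a parcel is the number of customers collected in it. In these steps, packing parcels of sizes $s$ and $s'$ produces size $\lceil s+s'\rceil_b$. Some parcels will be set aside as *spare*, and are dealt with in Step 5.

**Step 1: Reaching the trunk.** Process the vertices outside $S$ from the bottom up. At each one, pack together the parcels of the same tour, and move all resulting parcels to the parent. The cost equals that of the optimal solution outside $S$. At most $K$ parcels cross any edge.

**Step 2: Removing small parcels.** Call a parcel *small* if its load is less than $\varepsilon Q$. Process the vertices of $S$ from the bottom up. While two small parcels are present at the current vertex, pack them. If one small parcel remains, move it to the parent, or ship it if it is at $r$. This costs at most $w(S)$. Steps 1 and 2 together produce at most $4K$ parcels at any vertex.

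A parcel formed in this step that is not small is a *bundle*. Its load lies in $[\varepsilon Q,2\varepsilon Q)$. Join a bundle to a tour if they have customers in common, and weight the edge by the number of these customers. The customers of a bundle at $v$ lie in $T_v$, so all adjacent tours pass through $v$.

Apply Lemma 1 and root each tree of the resulting forest. A bundle of degree one is given to its adjacent tour. Every other bundle is declared spare and is charged to one of its children. No tour is charged twice.

The *blocks* of a tour $\tau$ are the bundles given to it and those of its parcels that were not small when they reached $S$ in Step 1. They lie at vertices of $\tau\cap S$. Their total load is at most $Q$, because Lemma 1 preserves the total at $\tau$. Each has load at least $\varepsilon Q$, so there are at most $2^L$ of them.

**Step 3: Assembling the tours.** To *transfer* a parcel from $x$ to $y$ means to move it along the legs of Lemma 5. We do so even if $x=y$.

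Consider a tour $\tau$ with at least one block. List its blocks as $p_1,p_2,\dots$ in preorder of their positions. In one round, treat $p_2,p_4,\dots$ in turn as follows. Let $x$ be the position of $p_i$. Among its one or two neighbors in the list, choose the one whose position $y$ makes $x\wedge y$ lowest. Transfer both parcels to $y$ and pack them there. The result takes the place of the neighbor.

Each round halves the length of the list, rounding up. After at most $L$ rounds one parcel remains. We transfer it to $r$ and ship it.

Consider the subtree spanning $r$ and the current positions of the parcels of $\tau$. Subtrees are intervals in preorder, so $x\wedge y$ is the lowest vertex that the path from $r$ to $x$ shares with the path to any other of these parcels. Removing $p_i$ therefore lowers the weight of the spanning subtree by exactly $d(x)-d(x\wedge y)$. Summed over all transfers of $\tau$, including the last, these quantities equal the initial weight, which is at most $w(\tau\cap S)$.

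There are fewer than $2/\varepsilon$ transfers. They stay within $\tau\cap S$, where all depths are at most $w(\tau)$. By Lemma 5(1), they cost at most
$$w(\tau\cap S)+2\varepsilon\,w(\tau). \tag{3}$$

We next check that the sizes are admissible. A customer has taken part in at most $2K(H+1)+2L\le6KH$ packs. By (1), the ratio of size to load is at most $(1+2^{1-b})^{6KH}\le1+\delta$. All loads are at most $Q$, so all sizes belong to $\Lambda$.

For a leg $\ell$ of a transfer, let $s(\ell)$ be the size of its parcel and $h(\ell)$ its hub. Each customer takes part in at most $2L+1$ transfers. Hence the sizes transferred for one tour sum to at most $2Q(2L+1)$. Lemma 5(2) now gives, summing over the legs of all tours,
$$\sum_\ell \frac{s(\ell)}{Q}\,d(h(\ell))=O(L^2)\,OPT. \tag{4}$$

**Step 4: Grouping at the hubs.** Put $g=L^2/\varepsilon$. A *class* consists of the legs of one cell whose sizes lie in one interval $[2^i,2^{i+1})$. The sizes of legs lie in $[\varepsilon Q,2Q]$, so a cell has at most $L+2$ nonempty classes.

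We give each leg two sizes $s^-(\ell)\le s(\ell)\le s^+(\ell)$. In a class of $m\le g$ legs, both equal $s(\ell)$. If $m>g$, sort the class by decreasing size. Cut it into $p\le g$ consecutive groups of $q=\lceil m/g\rceil$ legs, the last group possibly having fewer. Let $\theta_i$ be the largest size in group $i$, and let $\theta_{p+1}$ be the smallest size in the class. A leg in group $i$ receives $s^+=\theta_i$ and $s^-=\theta_{i+1}$.

From now on, each leg carries a parcel of size $s^+$ to its hub, and a parcel of size $s^-$ away from it. The costs of the moves do not change, but we must restore the balance at the starts of the legs and at the hubs.

In Step 3, a leg started from a block, from the parcel ending another leg, or from the pack of two parcels ending other legs. In each case we now produce its size $s^+$ directly from these one or two inputs by a single pack. This is allowed, since the inputs have not grown and the output has not shrunk. The last parcel of each tour is shipped at $r$ as before.

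At the hub, the arrivals of group $i+1$ have exactly the size required by the departures of group $i$, and are no more numerous. Use them for these departures, and create parcels for all remaining departures. Only the $q$ arrivals of group 1 are left over, and they are declared spare.

Since $q\le2m/g$ and $\theta_1\le2\theta_{p+1}$, the spare parcels of a class have total size at most $4/g$ times the sum of $s(\ell)$ over the class. A spare bundle has size at most $4\varepsilon Q$ and lies on the tour to which it is charged. Writing $s$ and $v$ for the size and position of a spare parcel, we obtain from (4)
$$\sum_{\text{spare}}\frac{s}{Q}\,d(v)\le4\varepsilon\,OPT+\frac4g\,O(L^2)\,OPT=O(\varepsilon)OPT. \tag{5}$$

**Step 5: Collecting the spare parcels.** Every spare parcel lies in $S$ and has size $s\ge\varepsilon Q$. Its *rank* is the largest $j$ with $s\le Q^*/2^j$. Then $0\le j\le L+1$ and $2^{-j}<2s/Q$. Enlarge it by a pack to size $q_j=\lfloor Q^*/2^j\rfloor\in\Lambda$.

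Process $S$ from the bottom up. While two parcels of the same rank $j\ge1$ are present, pack them into one of rank $j-1$. This is possible because $2q_j\le q_{j-1}$. Ship the parcels of rank 0. Move the remaining ones, at most $L+1$ in number, to the parent, or ship them if they are at $r$.

By (2), the moves cost at most $(L+1)w(S)=O(\varepsilon)OPT$. A parcel of rank 0 shipped at $v$ is made of spare parcels from $T_v$ whose values $2^{-j}$ sum to one. The shipments therefore cost at most twice the sum in (5).

We now have a plan. Adding the costs of Steps 1, 2 and 5 to the sum of (3) over all tours gives $(1+O(\varepsilon))OPT$.

It remains to verify that the plan is narrow. A size occurring at $v$ comes from Steps 1 and 2, or is a size $s^\pm$ of a leg of a cell $A$ with $v\in A^+$, or is one of the $q_j$. The number of such sizes is at most
$$4K+3a(L+2)(g+1)+L+2=O(L^4/\varepsilon).$$

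Let $\lambda(v)\le2N$ be the number of transfers visiting $v$. Each leg produces $O(1)$ parcels at $v$. Step 5 produces $O(L)$ parcels there, plus $O(1)$ for each spare parcel at $v$. By Lemma 5(3), $t(v)=O(K+\lambda(v))$. A transfer visits at most $2H+1$ vertices, so
$$\sum_v d(v)\lambda(v)\le\sum_\tau\frac2\varepsilon(2H+1)\,w(\tau)=O(H/\varepsilon)\,OPT.$$
None of the hidden constants in this proof depends on $C$. Hence (i) and (ii) hold when $C$ is large enough. □

## 5 Lower Bound

We now ask whether the exponent in Theorem 1 can be reduced further. We use the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [17] in the following form: there is no $\gamma>0$ such that 3SAT with $s$ clauses can be decided deterministically in time $2^{O(s^{1-\gamma})}$. We do not assume the stronger Exponential Time Hypothesis, whose refutation has been announced; see [15] for a discussion.

**Theorem 2** *Assume SH, and fix $0<\theta\le1$ and $\eta>0$. No deterministic algorithm, given $\varepsilon$ and a unit-demand instance of TREE-CVRP with $n,Q\le2^{\varepsilon^{-\theta}}$, finds a solution of cost at most $(1+\varepsilon)OPT$ in time $2^{O(\varepsilon^{-1-\theta+\eta})}$. This remains true if the algorithm may overload vehicles by a factor $1+2^{-\varepsilon^{-\theta}}$.*

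Theorem 1 handles these instances in time $2^{O(\varepsilon^{-1-\theta}\log^4(1/\varepsilon))}$. Thus, under SH, the power $1+\theta$ is the right one throughout this range of capacities. Taking $\theta=1$ excludes the running times $(nQ/\varepsilon)^{O(\varepsilon^{-1+\eta})}$ and $2^{O(\varepsilon^{-2+\eta})}n^{O(1)}$. It also excludes an exponent $O(\varepsilon^{-1+\eta})$ in Theorem 1(b).

Lower bounds for exact packing into few bins are given in [6, 12]. A gap in the number of pieces needed to fill bins exactly, with constantly many numbers per bin, appears in [18]. In our construction each of $\Theta(1/\varepsilon)$ vehicles checks a whole block of clauses.

We start from Dinur's nearly linear PCP theorem [8], combined with the standard linear-size reduction to bounded occurrences [16].

**Fact 2:** There are constants $0<\rho\le1$ and $\Delta$, and a polynomial-time reduction with the following properties. It maps a 3CNF formula with $s$ clauses to a formula $\phi$ with $m\le s(\log s)^{O(1)}$ clauses of three literals each, in which every variable occurs at most $\Delta$ times. If the original formula is satisfiable, so is $\phi$. Otherwise every assignment falsifies at least $\rho m$ clauses of $\phi$.

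*Proof of Theorem 2.* We may assume that $\eta\le1$ and that $m$ is large. Put
$$k=\left\lceil(m\log^2m)^{1/(1+\theta)}\right\rceil,$$
so that $\sqrt m\le k\le m$. Divide the clauses of $\phi$ into nonempty sets $B_1,\dots,B_k$, each with at most $t=\lceil m/k\rceil\le2m/k$ members.

A *conflict* is a pair of occurrences of one variable with opposite signs. An occurrence belongs to at most $\Delta$ conflicts. Let $I$ be the set of all clauses and conflicts, and put
$$h=2(\Delta+1)^2t+t,\qquad U=(2|I|+1)^h+1.$$

Choose an integer $u_f\in[U,2U)$ for each conflict $f$ and an integer $u_c\in[(2\Delta+1)U,(2\Delta+2)U)$ for each clause $c$, such that
$$\sum_{i\in I}\alpha_iu_i\ne0\quad\text{for every integer vector }\alpha\text{ with }0<\|\alpha\|_1\le h. \tag{6}$$
This can be done greedily, as for Sidon sets. There are fewer than $U$ such vectors, and each forbids at most one value for the last $u_i$ in its support.

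We define one *item* of size $u_f$ for each conflict $f$. For each occurrence $o$ in a clause $c$, we define one item of size $u_c-\sum_{f\ni o}u_f$. All items have size at least $U$. Let $\sigma$ be their total size, and set
$$\beta_j=\sum_{c\in B_j}u_c\quad(1\le j\le k),\qquad \beta_0=\sigma-\sum_{j=1}^k\beta_j=2\sum_cu_c-\sum_fu_f.$$
There are at most $3m\Delta/2$ conflicts, so $\beta_0>0$.

Let $Q=3\sigma$, and add $k+1$ *anchors* of sizes $Q-\beta_0,\dots,Q-\beta_k$. The items and anchors have total size $(k+1)Q$. Any set of them with total size $Q$ contains exactly one anchor, since each anchor has size at least $2Q/3$ and the items total $Q/3$.

The tree has one edge of length $k$ from $r$ to a center. Each item and each anchor is a leaf, joined to the center by an edge of length 1, and its demand is its size. Operation $R_2$ turns this into an equivalent unit-demand instance, so we argue with the original leaves. If there are $\nu=O(m)$ leaves, put
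$$Z=k(k+1)+\nu=O(k^2).$$

**Case 1:** $\phi$ is satisfiable. Select a true occurrence in each clause. For $1\le j\le k$, vehicle $j$ serves anchor $j$, the selected occurrences in $B_j$, and all conflicts containing them. No conflict contains two true occurrences. Hence these sets are disjoint, and each has total size $Q$. One more vehicle serves the rest. Thus $OPT\le Z$.

**Case 2:** Every assignment falsifies at least $\rho m$ clauses. We claim that every solution costs at least $Z+\rho k/4$, even if its loads are only required to be less than $Q+1/k$.

Suppose that some solution is cheaper. Since $k$ tours cannot carry all the demand, and $k+2$ tours cost at least $Z+k$, it has exactly $k+1$ tours. Every load therefore lies strictly between $Q-1$ and $Q+1$.

The solution makes $\nu+x$ visits to leaves, where $x<\rho k/4$. At most $2x$ of these visits are to leaves visited more than once. So all but at most $2x$ tours are *pure*, meaning that they share no leaf with another tour. A pure tour has an integer load, which must be $Q$. It thus contains exactly one anchor.

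Take a pure tour with anchor $j\ge1$. Its items sum to $\beta_j<(2\Delta+2)Ut$, so there are at most $(2\Delta+2)t$ of them. This equality is an integer relation among the $u_i$ of $\ell_1$-norm at most $h$. By (6), all its coefficients vanish.

The coefficients of the clauses show that the tour contains exactly one occurrence from each clause in $B_j$. Those of the conflicts show that, together with an occurrence $o$, it contains every conflict $\{o,o'\}$ and does not contain $o'$.

Pure tours have no leaf in common. Hence no two occurrences in pure tours with anchors $j\ge1$ are in conflict, and one assignment makes all of them true. This assignment falsifies clauses in at most $2x$ of the sets $B_j$. That is at most $2xt<\rho m$ clauses, a contradiction. The claim follows.

Finally, choose $\varepsilon=c_0/k$ for a constant $c_0\le1$ so small that $\varepsilon Z<\rho k/4$. Since $t\le2k^\theta/\log^2m$, we have
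$$\log(kQ)=O(t\log m)=o(k^\theta).$$
For large $m$, the unit-demand instance therefore satisfies $n,Q\le2^{\varepsilon^{-\theta}}$, and the permitted overload $Q\,2^{-\varepsilon^{-\theta}}$ is less than $1/k$. The instance can be constructed in time $Q^{O(1)}=2^{O(k^\theta)}$.

An algorithm as in the statement would distinguish the two cases. It would thus decide the original formula in time $2^{O(k^{1+\theta-\eta})}+s^{O(1)}\le2^{O(s^{1-\eta/3})}$, contrary to SH. □

## 6 Conclusions

We have given a $(1+\varepsilon)$-approximation algorithm for TREE-CVRP with integer demands that runs in time $(Q/\varepsilon)^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}n^{O(1)}$. Under SH, the power of $1/\varepsilon$ in its exponent is best possible.

In particular, time $2^{O(\varepsilon^{-2}\log^4(1/\varepsilon))}n^{O(1)}$ suffices when $Q\le2^{1/\varepsilon}$, and also for real demands with overload $1+2^{-1/\varepsilon}$. In both cases SH rules out any power smaller than 2. We have not obtained this running time for arbitrary demands without overloading. That question, and the removal of the logarithmic factors, remain for future work.
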